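\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sm}{{\ddot\mu}}
\newcommand{\Nm}{\mathcal{N}_\mu}
\newcommand{\DD}{\mathfrak{D}}
\newcommand{\dd}{\mathfrak{d}}
\newcommand{\FT}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Deconvolution of densities through oscillating symmetrization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kaiser approximates a probability measure $\chi$, given its convolution with a known error measure $\mu$, by Neumann sums formed with a symmetrization of $\mu$. His uniform convergence theorems impose integrability conditions on the characteristic function of $\chi$. We show that these conditions are necessary if the symmetrization is left unspecified, and that a suitable choice removes them. For every $\mu$ whose characteristic function vanishes only on a null set, we construct one symmetrization for which the Neumann sums of all $\chi$ are uniformly equiconvergent with smoothings of $\chi$ by a non-negative kernel. Every density is then recovered almost everywhere, uniformly continuous densities and continuous distribution functions are recovered uniformly, and no Gibbs phenomenon occurs. For supersmooth errors with a fractional moment and a zero-free characteristic function, a variant attains the best rate possible for Neumann sums on H\"older classes of densities. Convergence in total variation is more restrictive. If $\mu$ has a fractional moment and the modulus of its characteristic function is eventually monotone, then some symmetrization recovers all densities in $L^1$ if and only if this modulus has a polynomial lower bound.
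\end{abstract}

\section{Introduction}

Let $\chi$ and $\mu$ be probability measures on the real line, with distribution functions (d.fs.) $F_\chi$, $F_\mu$ and characteristic functions (c.fs.) $\Phi_\chi$, $\Phi_\mu$. Their convolution satisfies
\begin{align*}
F_{\chi*\mu}(\xi)=\int_{-\infty}^\infty F_\chi(\xi-z)\,F_\mu(dz),\qquad \Phi_{\chi*\mu}(t)=\Phi_\chi(t)\Phi_\mu(t)\qquad(\xi,t\in\R).
\end{align*}
Deconvolution asks for $F_\chi$, or for the density $f_\chi$, when $\chi*\mu$ and the error measure $\mu$ are known. The usual solutions divide by $\Phi_\mu$ and regularize the quotient, see, e.g., \cite{Devroye,Mynbaev}. The iterations of van Cittert \cite{vanCittert} and Landweber \cite{Landweber} instead use only repeated convolution with one fixed measure. Kaiser \cite{Kaiser,Kaiser2} developed this approach for arbitrary probability measures. He passes from $\mu$ to a symmetrization $\sm=\mu*\eta$, whose c.f.\ takes values in $[0,1]$, and forms the Neumann sum
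\begin{align}\label{eq:neumann}
(\chi*\mu)*\eta*\sum_{\ell=0}^m(\delta_0-\sm)^{*\ell}=\chi-\chi*(\delta_0-\sm)^{*(m+1)}\qquad(m\in\N_0).
\end{align}
Its d.f.\ is the deconvolution function $\DD(\cdot,m)$, and its density is the deconvolution density $\dd(\cdot,m)$. As he points out, the probability measure $\eta$ is not unique.

Suppose that $\Phi_\chi$ vanishes almost everywhere on the zero set of $\Phi_\mu$. We then call $\chi$ admissible. If the zero set is a null set, every $\chi$ is admissible. Theorem 6.1 and Corollary 6.1 in \cite{Kaiser} state that $\DD(\cdot,m)\to F_\chi$ and $\dd(\cdot,m)\to f_\chi$ uniformly for admissible $\chi$, provided that, respectively,
\begin{align}\label{eq:kaiser}
\int_1^\infty\frac{|\Phi_\chi(t)|}{t}\,dt<\infty\qquad\text{and}\qquad\int_{-\infty}^\infty|\Phi_\chi(t)|\,dt<\infty.
\end{align}
The first statement also assumes a Dini condition for $\Phi_\sm$ at the origin. The pointwise theorems of \cite{Kaiser} restrict the support, the variation or the periodic structure of $\Phi_\sm$, and those for densities also require a special factorization of $\Phi_\chi$. In related work, L\'aszl\'o \cite{Laszlo} proved convergence of such sums in the sense of tempered distributions. Gonz\'alez-Calvin \cite{Gonzalez} treats Schwartz kernels in several function spaces, and his pointwise statement for integrable functions again assumes an integrable Fourier transform. None of these results gives pointwise recovery of a general density. There is a reason for this: for Gaussian errors and the customary symmetrization, $\dd(\cdot,m)$ inherits the divergence phenomena of Fourier series (Example \ref{ex:gauss}).

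The purpose of this article is to remove these phenomena through the choice of $\eta$. Our main results are Theorems \ref{thm:equi} and \ref{thm:main}. For every $\mu$ they provide a symmetrization, independent of $\chi$, and numbers $T_m\to\infty$ such that
\begin{align*}
\sup_{\chi\text{ admissible}}\ \sup_{\xi\in\R}\ \Big|\dd(\xi,m)-\int_{-\infty}^\infty T_m\,k\big(T_m(\xi-y)\big)\,\chi(dy)\Big|\longrightarrow0,
\end{align*}
where $k$ is a fixed probability density. The same holds for the d.fs. For every admissible $\chi$, it follows that $\dd(\xi,m)\to F_\chi'(\xi)$ at each point where $F_\chi$ is differentiable. In the statements on uniform convergence, the conditions \eqref{eq:kaiser} are replaced by continuity of $F_\chi$ and by uniform continuity of $f_\chi$, and the Dini condition disappears. A choice of $\eta$ is indispensable for this, because we also prove that the conditions \eqref{eq:kaiser} are necessary for uniform convergence under all symmetrizations.

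For smooth errors, the multiplier $1-(1-\Phi_\sm)^{m+1}$ is typically close to an indicator function, so it does not resemble the Fourier transform of a good kernel pointwise. We let $\Phi_\eta$ oscillate in such a way that the multiplier has the desired local averages. The frequency of the oscillation increases rapidly, which makes the inverse Fourier transform of the difference uniformly small. Replacing intermediate values by a rapidly switching indicator is the familiar principle of pulse-width modulation. Indicators with controlled Fourier transforms were constructed, for other purposes, by Nazarov and Olevskii \cite{NO} and by Kislyakov \cite{Kislyakov}.

The difference is in general not small in $L^1(\R)$, and this cannot be avoided. If $\mu$ has a finite mean and a zero-free c.f.\ with $|\Phi_\mu(t)|=|t|^{-\beta+o(1)}$, $\beta\ge1$, we show that the infimum over all symmetrizations of the upper limit of the total variation of $(\delta_0-\sm)^{*m}$ has the exact order $\log(1+\beta)$. If $\Phi_\mu$ decays faster than every power, no symmetrization recovers all densities in $L^1(\R)$. The lower bound adapts the method by which McGehee, Pigno and Smith \cite{MPS} proved Littlewood's conjecture, settled independently by Konyagin \cite{Konyagin}.

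After the preliminaries in \S\ref{sec:prel}, we construct symmetrizations with prescribed behaviour in \S\ref{sec:sym} and estimate Fourier integrals over oscillating sets in \S\ref{sec:osc}. The convergence theorems, including rates for supersmooth errors, are proved in \S\ref{sec:conv}. Total variation is the subject of \S\ref{sec:tv}, and \S\ref{sec:concl} indicates what remains open. The appendix contains the inequality of Littlewood type.

\section{Notation and preliminaries}\label{sec:prel}

We write $\lambda$ for the Lebesgue measure, $\delta_0$ for the unit mass at the origin and $\mu^-$ for the reflection of $\mu$. The letters $c$ and $C$ denote positive constants, which may change from line to line. For a finite complex measure $\nu$, put $F_\nu(\xi):=\nu((-\infty,\xi])$ and $\Phi_\nu(t):=\int e^{itx}\nu(dx)$. For functions,
\begin{align*}
\FT h(t):=\int e^{itx}h(x)\,dx,\qquad \check h(x):=\frac1{2\pi}\int e^{-ixt}h(t)\,dt.
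\end{align*}
The convolution of two functions is always taken with respect to $\lambda$, even if one of them is a d.f.

The transforms $\Phi_\nu$ form a Banach algebra $B$ under the norm $\norm{\Phi_\nu}_B:=|\nu|(\R)$, see \cite{Rudin}. This norm dominates the supremum norm and is invariant under translations and dilations. The tent function $\Delta(t):=(1-|t|)_+$ has norm one. The Cauchy--Schwarz inequality and Plancherel's theorem give the Carlson--Beurling bound
\begin{align}\label{eq:carlson}
\norm{h}_B\le\norm{h}_2+\norm{h'}_2
\end{align}
for compactly supported Lipschitz functions $h$. We fix an even $V\in C^\infty(\R)$ with $\one_{[-1,1]}\le V\le\one_{[-2,2]}$ and put $V_R(t):=V(t/R)$.

Let $\Nm:=\{t\in\R:\Phi_\mu(t)=0\}$. A \emph{symmetrization} of $\mu$ is a measure $\sm=\mu*\eta$, where $\eta$ is a probability measure, such that $0\le\Phi_\sm\le1$ and $\mathcal N_\sm=\Nm$. This is the notion of \cite[Lemma 3.1]{Kaiser}, except that we do not count $\pm\infty$ among the zeros. These two points play no role in \eqref{eq:neumann}. The transform of \eqref{eq:neumann} equals $\Phi_\chi g_m$, where
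\begin{align*}
g_m(t):=1-(1-\Phi_\sm(t))^{m+1}.
\end{align*}
The functions $g_m$ increase to $\one_{\R\setminus\Nm}$, and
\begin{align}\label{eq:gm}
0\le g_m\le(m+1)\Phi_\sm\le(m+1)|\Phi_\mu|.
\end{align}
The density $\dd(\cdot,m)$ exists if $\chi$ or $\sm$ is absolutely continuous. If $\Phi_\sm\in L^1(\R)$, then for every $\chi$ it has the version
\begin{align}\label{eq:dinv}
\dd(\xi,m)=\frac1{2\pi}\int e^{-i\xi t}\Phi_\chi(t)g_m(t)\,dt,
\end{align}
which is continuous and vanishes at infinity. We always use this version.

\begin{definition}[admissibility]
A probability measure $\chi$ is \emph{admissible} if $\lambda(\Nm\setminus\mathcal N_\chi)=0$.
\end{definition}

This hypothesis, taken from \cite[Theorem 6.1]{Kaiser}, cannot be dispensed with. Indeed, suppose that $\DD(\cdot,m)\to F_\chi$ uniformly, or that $\dd(\cdot,m)\to f_\chi$ in $L^p(\R)$ for some $1\le p\le\infty$. Then $\Phi_\chi g_m\to\Phi_\chi$ as tempered distributions, and hence $\Phi_\chi=0$ almost everywhere on $\Nm$.

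The following lemma takes the place of the Dini condition.

\begin{lemma}[low frequencies]\label{lem:low}
If $\Nm\cap[-4R,4R]=\emptyset$, then for each symmetrization there is $\varrho<1$ with $\norm{V_R(1-g_m)}_B=O(\varrho^m)$.
\end{lemma}

Since $\Phi_\mu(0)=1$, the hypothesis holds for all small $R>0$.

\begin{proof}
The function $u:=V_{2R}(1-\Phi_\sm)$ is the Fourier transform of an integrable function, and $\norm{u}_\infty<1$. The spectral radius formula for the algebra $L^1(\R)$ states that $\norm{u^n}_B^{1/n}\to\norm{u}_\infty$, see \cite{Rudin}. It remains to note that $V_R(1-g_m)=V_Ru^{m+1}$.
\end{proof}

\section{Construction of symmetrizations}\label{sec:sym}

Our symmetrizing factors have the form $\eta=\mu^-*\zeta$. We first show that the positivity of $\zeta$ hardly restricts the shape of $\Phi_\zeta$ away from the origin.

\begin{lemma}[c.fs.\ with prescribed tails]\label{lem:tails}
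There is an absolute constant $\varepsilon_0\in(0,1)$ with the following property. If $h\ge0$ is even and $\norm{(1+t^2)h}_B\le1$, then some probability measure $\zeta$ satisfies
\begin{align*}
\Phi_\zeta(t)\ge\varepsilon_0h(t)\quad(t\in\R),\qquad\Phi_\zeta(t)=\varepsilon_0h(t)\quad(|t|\ge1).
\end{align*}
If $h>0$, then $\mu*\mu^-*\zeta$ is a symmetrization of $\mu$, and its c.f.\ $|\Phi_\mu|^2\Phi_\zeta$ is integrable.
\end{lemma}

\begin{proof}
Write $(1+t^2)h=\Phi_\sigma$. The measure $\sigma$ is real and symmetric, with $|\sigma|(\R)\le1$, and $h\le(1+t^2)^{-1}$. The probability densities
\begin{align*}
L(x):=\frac12e^{-|x|},\qquad P(x):=\frac{2(x-\sin x)}{\pi x^3}
\end{align*}
have the transforms $(1+t^2)^{-1}$ and $\Delta^2$. Since $P$ is continuous, positive and asymptotic to $2/(\pi x^2)$, we have $P\ge3\varepsilon_0L$ for some $0<\varepsilon_0\le\frac13$. Put $a:=1-\varepsilon_0h(0)-\frac13|\sigma|(\R)\ge\frac13$. Then
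\begin{align*}
f_\zeta:=\varepsilon_0\,L*\sigma+\tfrac13\,P*|\sigma|+aP
\end{align*}
is non-negative and has integral one. Its transform is
\begin{align}\label{eq:zeta}
\Phi_\zeta=\varepsilon_0h+\Delta^2\big(a+\tfrac13\Phi_{|\sigma|}\big).
\end{align}
The bracket is real and non-negative, and all assertions follow.
\end{proof}

With this freedom, we can prescribe the order in which the Neumann sums restore the frequencies.

\begin{lemma}[prescribed frequency sets]\label{lem:sets}
Let $(-1,1)\subseteq U_1\subseteq U_2\subseteq\dots$ be bounded, symmetric, open sets with union $\R$, such that $\lambda(U_{j+1}\setminus U_j)\to0$. For every $\mu$ there are a symmetrization with integrable c.f.\ and a non-decreasing surjection $j:\N_0\to\N$ such that
\begin{align*}
\lim_{m\to\infty}\int_{\R\setminus\Nm}\big|g_m(t)-\one_{U_{j(m)}}(t)\big|\,dt=0.
\end{align*}
\end{lemma}

\begin{proof}
Choose even, smooth functions $b_j\ge0$ with $\{b_j>0\}=U_j$. Then $(1+t^2)b_j=\FT\sigma_j$ for a Schwartz function $\sigma_j$, and we normalize $b_j$ so that $\int(1+|x|)|\sigma_j(x)|\,dx\le1$. In particular, $b_j\le(1+t^2)^{-1}$. Starting from $m_0:=1$, put $c_j:=2^{-j}/m_{j-1}$ and then take an integer $m_j>m_{j-1}$ with
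\begin{align}\label{eq:mj}
\int_{U_j\setminus\Nm}\big(1-\varepsilon_0c_jb_j|\Phi_\mu|^2\big)^{m_j}\,dt\le2^{-j}.
\end{align}
Dominated convergence shows that this is possible. Apply Lemma \ref{lem:tails} to the positive function $h:=\sum_jc_jb_j$. Put $j(m):=j$ for $m_j\le m<m_{j+1}$ and $j\ge1$, and $j(m):=1$ for $m<m_1$.

Let $m_j\le m<m_{j+1}$. By \eqref{eq:mj}, the set $U_j\setminus\Nm$ contributes at most $2^{-j}$ to the integral in question. The set $U_{j+1}\setminus U_j$ contributes at most its measure. Outside $U_{j+1}$ we have $|t|\ge1$, and $b_1,\dots,b_{j+1}$ vanish. There, by \eqref{eq:gm},
\begin{align*}
g_m\le m_{j+1}\sum_{i\ge j+2}c_ib_i\le\frac{2^{-j-1}}{1+t^2}.
\end{align*}
All three contributions tend to zero.
\end{proof}

The preceding construction gives no control of $j(m)$. For quantitative statements we prescribe $\Phi_\sm$ itself, under an additional hypothesis. It is used only for the rates in \S\ref{sec:rates} and for the positive results of \S\ref{sec:tv}.

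\begin{assumption}\label{ass:mom}
We have $\Nm=\emptyset$, and $\int|x|^\alpha\mu(dx)<\infty$ for some $0<\alpha\le1$.
\end{assumption}

\begin{lemma}[prescribed symmetrization]\label{lem:div}
Under Assumption \ref{ass:mom}, put $q_j:=\min_{|t-j|\le2}|\Phi_\mu(t)|^2$. Let $\psi>0$ be even and locally Lipschitz, with
\begin{align}\label{eq:div}
\sum_{j\in\Z}(1+j^2)\,q_j^{-1-1/\alpha}\operatorname*{ess\,sup}_{|t-j|\le1}\big(\psi(t)+|\psi'(t)|\big)<\infty.
\end{align}
Then, for all small $\varepsilon>0$, there is a symmetrization with $\Phi_\sm(t)=\varepsilon\psi(t)$ for $|t|\ge1$.
\end{lemma}

The proof follows Wiener's classical localization argument and keeps track of the norms.

\begin{proof}
The function $q:=|\Phi_\mu|^2$ is the c.f.\ of $\nu:=\mu*\mu^-$, which has a moment of order $\alpha$. For $s\in\R$ and $\delta>0$, consider
\begin{align*}
u_s(t):=(q(t)-q(s))V_\delta(t-s)=\int e^{isy}\big(e^{i(t-s)y}-1\big)V_\delta(t-s)\,\nu(dy).
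\end{align*}
As a function of $t$, the integrand has the $B$-norm $\norm{\check V(\cdot-\delta y)-\check V}_1\le C\min\{1,\delta|y|\}$. Hence $\norm{u_s}_B\le C_1\delta^\alpha$, with $C_1\ge1$ independent of $s$ and $\delta$.

Fix $j$ and take $\delta:=(q_j/(2C_1))^{1/\alpha}<1$. If $|s-j|\le2$, then $\norm{u_s}_B\le q(s)/2$, so $q(s)+u_s$ has an inverse in $B$ of norm at most $2/q_j$. Moreover, $q(s)+u_s=q$ on $[s-\delta,s+\delta]$. Therefore
\begin{align*}
v_j(t):=\sum_{s\in\delta\Z,\ |s-j|\le2}\frac{\Delta((t-s)/\delta)}{q(s)+u_s(t)}
\end{align*}
equals $1/q$ on $[j-1,j+1]$, and $\norm{v_j}_B\le10/(\delta q_j)\le Cq_j^{-1-1/\alpha}$. By \eqref{eq:carlson} and \eqref{eq:div}, the series
\begin{align*}
(1+t^2)\frac{\psi(t)}{q(t)}=\sum_{j\in\Z}(1+t^2)\psi(t)\Delta(t-j)\,v_j(t)
\end{align*}
converges absolutely in $B$. Now apply Lemma \ref{lem:tails} to a small multiple of $\psi/q$.
\end{proof}

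\section{Fourier integrals over oscillating sets}\label{sec:osc}

We measure the distance between two multipliers by a seminorm that takes cancellation into account. For $u\in L^1(\R)$, define
\begin{align*}
[u]:=\sup\Big\{\Big|\int e^{-ixt}a(t)u(t)\,dt\Big|:\ x\in\R,\ a\in C^1(\R),\ \norm{a}_\infty+\norm{a'}_\infty\le1\Big\}.
\end{align*}
Clearly $[u]\le\norm{u}_1$. This seminorm controls densities and d.fs.\ uniformly in $\chi$.

\begin{lemma}[transfer to densities and d.fs.]\label{lem:transfer}
Let $\chi$ be a probability measure, $u\in L^1(\R)$ and $R>0$. If a finite signed measure $\nu$ satisfies $\Phi_\nu=\Phi_\chi u$ almost everywhere, then it has a continuous density, and
\begin{align*}
\norm{f_\nu}_\infty\le[u],\qquad\norm{F_\nu}_\infty\le\norm{V_R\Phi_\nu}_B+C_R[u],
\end{align*}
where $C_R$ depends only on $R$.
\end{lemma}

\begin{proof}
By Fubini's theorem,
\begin{align}\label{eq:fubini}
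\Big|\int e^{-i\xi t}a(t)\Phi_\nu(t)\,dt\Big|=\Big|\iint e^{-i(\xi-y)t}a(t)u(t)\,dt\,\chi(dy)\Big|\le(\norm{a}_\infty+\norm{a'}_\infty)[u].
\end{align}
The choice $a=1$ gives the first bound. Next, let $\nu_0$ be the measure with transform $V_R\Phi_\nu$, and put $a_R(t):=i(1-V_R(t))/t$. Then
\begin{align}\label{eq:dfinv}
F_\nu(\xi)-F_{\nu_0}(\xi)=\frac1{2\pi}\int e^{-i\xi t}a_R(t)\Phi_\nu(t)\,dt,
\end{align}
because both sides have the same derivative and vanish as $\xi\to-\infty$. Since $a_R$ and $a_R'$ are bounded, the second bound follows from \eqref{eq:fubini}.
\end{proof}

The oscillation will be supplied by the even, continuous functions
\begin{align*}
\theta(t):=\exp\big\{(\log\max\{1,|t|\})^2\big\},\qquad\tau(t):=2\operatorname{dist}(\theta(t),\Z).
\end{align*}
The function $\tau$ vanishes on $[-1,1]$, and beyond this interval it sweeps through $[0,1]$ at increasing speed. For $t>1$,
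\begin{align}\label{eq:theta}
\theta''(t)=\big(4\log^2t-2\log t+2\big)\frac{\theta(t)}{t^2}\ge\frac{\theta(t)}{t^2},
\end{align}
which grows faster than every power of $t$.

\begin{lemma}[replacement by an indicator]\label{lem:chirp}
There are numbers $e_j$, with $e_j=O(j^{-A})$ for every $A>0$, such that
\begin{align*}
\big[(\one_{\{\tau<p\}}-p)\one_{\{j\le|t|\le j+1\}}\big]\le e_j\qquad(j\in\N)
\end{align*}
for all even functions $p:\R\to[0,1]$ that are non-increasing on $[0,\infty)$.
\end{lemma}

\begin{proof}
By symmetry it suffices to consider $[j,j+1]$. Let $\kappa$ be the infimum of $\theta''$ on $(j,j+1)$, and let $I\subseteq[j,j+1]$ be an interval. Van der Corput's second derivative estimate \cite[Ch.~VIII, \S1.2]{Stein} gives, with an absolute constant,
\begin{align*}
\Big|\int_Ie^{i(2\pi\ell\theta(t)-xt)}\,dt\Big|\le C(|\ell|\kappa)^{-1/2}\qquad(\ell\in\Z\setminus\{0\},\ x\in\R).
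\end{align*}
For a constant $p_0\in[0,1]$, the Fourier series of a periodic step function yields
\begin{align*}
\one_{\{\tau(t)<p_0\}}-p_0=\sum_{\ell\ne0}\frac{\sin(\pi\ell p_0)}{\pi\ell}\,e^{2\pi i\ell\theta(t)}
\end{align*}
for all but finitely many $t\in I$, with uniformly bounded symmetric partial sums. Termwise integration shows that
\begin{align}\label{eq:const}
\Big|\int_Ie^{-ixt}\big(\one_{\{\tau<p_0\}}-p_0\big)\,dt\Big|\le C\kappa^{-1/2}.
\end{align}
In particular, taking $x=0$,
\begin{align}\label{eq:strip}
\lambda\{t\in I:p_0\le\tau(t)<p_1\}\le(p_1-p_0)\lambda(I)+C\kappa^{-1/2}\qquad(0\le p_0\le p_1\le1).
\end{align}

Now let $j<s\le j+1$, and divide $[j,s]$ into $M$ intervals of equal length. On such an interval $I$, let $p_0$ and $p_1$ be the smallest and largest values of $p$. By \eqref{eq:strip}, replacing $p$ with $p_0$ changes $\one_{\{\tau<p\}}-p$ by at most $2(p_1-p_0)/M+C\kappa^{-1/2}$ in $L^1(I)$. Since $p$ is monotone, the differences $p_1-p_0$ add up to at most one. Together with \eqref{eq:const}, this gives
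\begin{align*}
\Big|\int_j^se^{-ixt}\big(\one_{\{\tau<p\}}-p\big)\,dt\Big|\le\frac2M+CM\kappa^{-1/2}.
\end{align*}
For $M:=\lceil\kappa^{1/4}\rceil$, the right hand side is at most $C(\kappa^{-1/4}+\kappa^{-1/2})$, which is $O(j^{-A})$ by \eqref{eq:theta}. The bound is uniform in $s$ and $x$, so an integration by parts inserts the factor $a$.
\end{proof}

\begin{definition}[window]
A \emph{window} is an even, continuous function $w$ that is non-increasing on $[0,\infty)$, vanishes outside $[-1,1]$, and satisfies $w(0)=1$ and $k:=\check w\in L^1(\R)$. We write $w_T(t):=w(t/T)$ and $k_T(x):=Tk(Tx)$.
\end{definition}

The kernels of Fej\'er and de la Vall\'ee Poussin, for instance, arise from windows.

\begin{lemma}[sets that imitate a window]\label{lem:window}
For a window $w$, let
\begin{align*}
E_T:=\big\{t\in(-T,T):\tau(t)<w_T(t)+e^{-|t|}\big\}\qquad(T\ge1).
\end{align*}
These sets are bounded, symmetric and open, contain $(-1,1)$, and increase to $\R$. Moreover, $[\one_{E_T}-w_T]\to0$ as $T\to\infty$.
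\end{lemma}

\begin{proof}
The first assertions hold because $w_T(t)$ increases to one for every $t$. Put $p:=\min\{1,w_T+e^{-|t|}\}\one_{(-T,T)}$. Then $E_T$ differs from $\{\tau<p\}$ by finitely many points, and $|p-w_T|\le e^{-|t|}$. Lemma \ref{lem:chirp} gives
\begin{align*}
\big[(\one_{E_T}-w_T)\one_{\{j\le|t|\le j+1\}}\big]\le e_j+2e^{-j}\qquad(j\in\N),
\end{align*}
a summable bound that does not depend on $T$. On each bounded interval, $\one_{E_T}-w_T$ tends to zero in $L^1$, by bounded convergence. The claim follows.
\end{proof}

\section{Convergence of the deconvolution density and function}\label{sec:conv}

We begin with the behaviour of the customary symmetrization $\mu*\mu^-$ in the most familiar case.

\begin{example}\label{ex:gauss}
Let $\mu$ be standard Gaussian, $\Phi_\sm(t)=e^{-t^2}$ and $T:=\sqrt{\log(m+1)}$, where $m\ge1$. Then $g_m(t)\le e^{-2T(t-T)}$ for $t\ge T$, and $1-g_m(t)\le\exp(-e^{T^2-t^2})\le e^{-T(T-t)}$ for $0\le t\le T$. Hence $\norm{g_m-\one_{[-T,T]}}_1\le3/T$. Consecutive values of $T$ differ by $o(1)$. So $\dd(\xi,m)$ converges if and only if the partial Fourier integrals of $\chi$ converge at $\xi$. The classical examples of du Bois-Reymond and Kolmogorov, together with the equiconvergence of Fourier series and integrals \cite[Chs.~VIII and XVI]{Zygmund}, therefore apply. There is a continuous, compactly supported density for which $\dd(\cdot,m)$ diverges at a point, and there is a density for which it diverges on a set of positive measure.
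\end{example}

With another symmetrization, the partial Fourier integrals are replaced by the summation method of any given window. No hypothesis on $\mu$ is needed.

\begin{theorem}[equiconvergence with kernel smoothing]\label{thm:equi}
For every probability measure $\mu$ and every window $w$, there are a symmetrization with integrable c.f.\ and sequences $T_m\to\infty$ and $\epsilon_m\to0$, such that
\begin{align*}
\norm{\dd(\cdot,m)-k_{T_m}*\chi}_\infty+\norm{\DD(\cdot,m)-k_{T_m}*F_\chi}_\infty\le\epsilon_m
\end{align*}
for all $m\in\N_0$ and all admissible $\chi$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:window}, with $a=1$ and $x=0$ in the definition of $[\,\cdot\,]$, we have $\lambda(E_T)=T\int w+o(1)$. The sets $U_j:=E_{\sqrt j}$ therefore satisfy the hypotheses of Lemma \ref{lem:sets}. Take the symmetrization from that lemma, and put $T_m:=\sqrt{j(m)}$ and
\begin{align*}
u_m:=(g_m-\one_{E_{T_m}})\one_{\R\setminus\Nm}+(\one_{E_{T_m}}-w_{T_m}).
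\end{align*}
The two lemmas show that $[u_m]\to0$.

The differences in the theorem are the density and the d.f.\ of the signed measure $\nu$ with $\Phi_\nu=\Phi_\chi(g_m-w_{T_m})$. Since $\chi$ is admissible, $\Phi_\nu=\Phi_\chi u_m$ almost everywhere. Fix $R$ as in Lemma \ref{lem:low}. Then
\begin{align*}
\norm{V_R\Phi_\nu}_B\le\norm{V_R(1-g_m)}_B+\norm{\check V_R-k_{T_m}*\check V_R}_1.
\end{align*}
The right hand side does not depend on $\chi$. It tends to zero, by Lemma \ref{lem:low} and because $(k_T)$ is an approximate identity in $L^1(\R)$. Lemma \ref{lem:transfer} completes the proof.
\end{proof}

A window with a non-negative kernel now yields the announced recovery theorem.

\begin{theorem}[recovery of arbitrary admissible measures]\label{thm:main}
For every probability measure $\mu$, there are a symmetrization with integrable c.f.\ and a sequence $\epsilon_m\to0$, such that the following statements hold for every admissible $\chi$.
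\begin{enumerate}[label=(\arabic*)]
\item We have
\begin{align*}
\lim_{m\to\infty}\dd(\xi,m)=\lim_{h\downarrow0}\frac{F_\chi(\xi+h)-F_\chi(\xi-h)}{2h}
\end{align*}
at every $\xi$ for which the right hand side exists and is finite. In particular, $\dd(\cdot,m)$ converges almost everywhere to the density of the absolutely continuous part of $\chi$.
\item If $\chi$ has a density, then $\norm{\dd(\cdot,m)-f_\chi}_\infty\to0$ if and only if $f_\chi$ has a uniformly continuous version.
\item If $f_\chi\in L^p(\R)$ with $1\le p<\infty$, then $\dd(\cdot,m)\to f_\chi$ in $L^p$ on bounded intervals. If $p\ge2$, the convergence holds in $L^p(\R)$.
\item For every $\xi\in\R$, we have $\DD(\xi,m)\to\frac12(F_\chi(\xi)+F_\chi(\xi-))$. Moreover, $\norm{\DD(\cdot,m)-F_\chi}_\infty\to0$ if and only if $F_\chi$ is continuous.
\item For all $\xi\in\R$ and $m\in\N_0$, we have $\dd(\xi,m)\ge-\epsilon_m$ and
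\begin{align*}
F_\chi(\xi-\epsilon_m)-\epsilon_m\le\DD(\xi,m)\le F_\chi(\xi+\epsilon_m)+\epsilon_m.
\end{align*}
\end{enumerate}
\end{theorem}

Part (1) covers every Lebesgue point of a density, as well as every jump, where the limit is the mean of the one-sided limits. Parts (2) and (4) replace the conditions \eqref{eq:kaiser} by necessary and sufficient ones. Part (5) excludes a Gibbs phenomenon, although the measures \eqref{eq:neumann} are signed.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $w$ be the fourfold convolution of $\one_{[-1/4,1/4]}$, normalized by $w(0)=1$. This is Parzen's window, with the kernel
\begin{align}\label{eq:parzen}
k(x)=\frac3{8\pi}\Big(\frac{\sin(x/4)}{x/4}\Big)^4.
\end{align}
Apply Theorem \ref{thm:equi} and write $T=T_m$.

For (1), denote the difference quotient by $Q(h)$. If it has a finite limit as $h\downarrow0$, it is bounded on $(0,\infty)$. Integration by parts gives
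\begin{align*}
(k_T*\chi)(\xi)=\int_0^\infty\big(-2yk'(y)\big)\,Q(y/T)\,dy.
\end{align*}
The weight $-2yk'(y)$ is integrable and has integral one. Dominated convergence proves the first assertion, and Lebesgue's differentiation theorem gives the second.

If $f_\chi$ is uniformly continuous, it is bounded, and $k_T*f_\chi\to f_\chi$ uniformly. Conversely, a uniform limit of the functions \eqref{eq:dinv} is uniformly continuous. This proves (2). The same argument proves the uniform statement in (4), since a continuous d.f.\ is uniformly continuous. The pointwise statement in (4) follows from dominated convergence and the evenness of $k$.

In (3), we have $k_T*f_\chi\to f_\chi$ in $L^p(\R)$, while $\dd(\cdot,m)-k_T*f_\chi$ tends to zero uniformly. This gives the local statement. If $p\ge2$, then $f_\chi\in L^2(\R)$. By Plancherel's theorem and dominated convergence, the last difference then also tends to zero in $L^2(\R)$, and hence in $L^p(\R)$.

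Finally, $k$ is a probability density. So (5) holds once the number $\epsilon_m$ from Theorem \ref{thm:equi} is increased by $T^{-1/2}+\int_{|y|>\sqrt T}k(y)\,dy$.
\end{proof}

The restriction $p\ge2$ in part (3) is needed for general errors, because of an obstruction that goes back to Beurling \cite{Beurling}.

\begin{example}
Let $1\le p<2$, with conjugate exponent $p'$. By Salem's theorem \cite{Salem}, some compact null set $K\subset[2,3]$ carries a probability measure $\sigma$ with $\Phi_\sigma\in L^{p'}(\R)$. Apply Lemma \ref{lem:tails} to a small, even Schwartz function $h\ge0$ with zero set $K\cup(-K)$. This yields a probability measure $\mu$ with $\Nm=K\cup(-K)$. If $\chi$ is standard Gaussian, then for every symmetrization
\begin{align*}
\int\dd(x,m)\Phi_\sigma(x)\,dx=\int\Phi_\chi g_m\,d\sigma=0,\qquad\int f_\chi(x)\Phi_\sigma(x)\,dx=\int\Phi_\chi\,d\sigma>0.
\end{align*}
Hence $\dd(\cdot,m)$ does not converge to $f_\chi$ in $L^p(\R)$.
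\end{example}

\subsection{Necessity of choosing the symmetrization}

If the symmetrization remains unspecified, the conditions \eqref{eq:kaiser} cannot be relaxed for even a single admissible $\chi$.

\begin{theorem}[necessity of the integrability conditions]\label{thm:nec}
Let $\mu$ be a probability measure, and let $\chi$ be admissible. If the first condition in \eqref{eq:kaiser} fails, there is a symmetrization with $\sup_m\norm{\DD(\cdot,m)}_\infty=\infty$. If the second one fails, there is a symmetrization with integrable c.f.\ and $\sup_m\norm{\dd(\cdot,m)}_\infty=\infty$.
\end{theorem}

The proof is a rearrangement in the manner of Riemann, carried out by means of Lemma \ref{lem:sets}.

\begin{proof}
Fix $R$ as in Lemma \ref{lem:low}. Put $H:=a_R\Phi_\chi$ in the first case, with $a_R$ from \eqref{eq:dfinv}, and $H:=\Phi_\chi$ in the second. Then $H$ is bounded and continuous, $H(-t)=\overline{H(t)}$, and $H\notin L^1(\R)$. For $t\ge1$ and complex $z$, we have $\int_0^{2\pi}|\Re(e^{-i\xi t}z)|\,d\xi\ge2|z|$. Starting from $r_1:=1$ and averaging over $\xi$, we can therefore choose $r_{n+1}>r_n+1$ and $\xi_n$ such that
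\begin{align*}
\int_{r_n}^{r_{n+1}}\big|\Re\big(e^{-i\xi_nt}H(t)\big)\big|\,dt\ge n+\int_{-r_n}^{r_n}|H(t)|\,dt.
\end{align*}
At least half of the left hand side comes from an open set $O_n\subseteq(r_n,r_{n+1})$ on which the real part has constant sign. The sets $W_n:=(-r_n,r_n)\cup O_n\cup(-O_n)$ increase to $\R$, and $|\int_{W_n}e^{-i\xi_nt}H(t)\,dt|\ge n$.

Between $W_n$ and $W_{n+1}$, insert the finitely many distinct sets $W_n\cup(W_{n+1}\cap(-\ell/n,\ell/n))$, $\ell\in\N$. Lemma \ref{lem:sets} applies to the resulting sequence. Since $j$ is surjective and $H$ vanishes almost everywhere on $\Nm$, there are indices $m(n)\to\infty$ with
\begin{align*}
\Big|\int e^{-i\xi_nt}H(t)g_{m(n)}(t)\,dt\Big|\ge n-o(1).
\end{align*}
In the second case, this integral equals $2\pi\dd(\xi_n,m(n))$. In the first case, by \eqref{eq:dfinv}, it differs from $2\pi\DD(\xi_n,m(n))$ by at most $2\pi\norm{V_Rg_{m(n)}}_B$, which is bounded by Lemma \ref{lem:low}.
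\end{proof}

These symmetrizations satisfy the Dini condition $\int_0^1(1-\Phi_\sm(t))\,dt/t<\infty$ of \cite{Kaiser} whenever any symmetrization of $\mu$ does. Indeed, the function \eqref{eq:zeta} is Lipschitz, by the normalization in the proof of Lemma \ref{lem:sets}. Hence our construction has $1-\Phi_\sm(t)\le2(1-|\Phi_\mu(t)|)+C|t|$, whereas every symmetrization has $1-\Phi_\sm\ge1-|\Phi_\mu|$.

\subsection{Rates for supersmooth errors}\label{sec:rates}

The numbers $T_m$ in Theorem \ref{thm:equi} may grow very slowly. For Gaussian, Cauchy and similar errors, we now give a symmetrization whose c.f.\ is explicit outside $[-1,1]$ and which converges at the best possible order. For a bounded function $f$, let $\mathcal E(f,S)$ be the infimum of $\norm{f-\varphi}_\infty$ over all bounded, continuous $\varphi$ whose distributional Fourier transform is supported in $(-S,S)$. Put
\begin{align*}
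r(t):=\frac{3|t|}{2+\cos(2\pi\theta(t))}.
\end{align*}

\begin{theorem}[rate of convergence]\label{thm:rate}
Suppose that Assumption \ref{ass:mom} holds and that $|\Phi_\mu(t)|\ge c\exp(-C|t|^\gamma)$ for some $\gamma>0$. For large $b$ and small $\varepsilon\in(0,1)$, there is a symmetrization with
\begin{align}\label{eq:explicit}
\Phi_\sm(t)=\varepsilon\exp\{-b\,r(t)^\gamma\}\qquad(|t|\ge1).
\end{align}
Put $S_m:=\frac13(\log m/(2b))^{1/\gamma}$. Then, for every $A>0$,
\begin{align*}
\norm{\DD(\cdot,m)-F_\chi}_\infty&\le C_0\,\mathcal E(F_\chi,S_m)+O\big((\log m)^{-A}\big),\\
\norm{\dd(\cdot,m)-f_\chi}_\infty&\le C_0\,\mathcal E(f_\chi,S_m)+O\big((\log m)^{-A}\big).
\end{align*}
The first bound holds for all $\chi$, and the second for all $\chi$ with a bounded, continuous density. The constant $C_0$ is absolute, and the remainders are uniform in $\chi$.
\end{theorem}

\begin{proof}
Put $\psi:=\exp(-br^\gamma)$ for $|t|\ge1$ and $\psi:=e^{-b}$ on $[-1,1]$. We have $|t|\le r(t)\le3|t|$ and $|r'(t)|\le C\exp(2\log^2|t|)$ for $|t|>1$. Hence $\psi+|\psi'|\le C_b\exp(-b|t|^\gamma/2)$. For large $b$, Lemma \ref{lem:div} applies and gives \eqref{eq:explicit}.

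Consider the function
\begin{align*}
w(t):=\lambda\{u\in[0,1]:3|t|<2+\cos\pi u\}.
\end{align*}
It equals one for $|t|\le\frac13$, equals $\pi^{-1}\arccos(3|t|-2)$ for $\frac13\le|t|\le1$, and vanishes elsewhere. In terms of the Bessel function $J_0$,
\begin{align*}
k(x)=\int_0^1\frac{\sin(x(2+\cos\pi u)/3)}{\pi x}\,du=\frac{\sin(2x/3)\,J_0(x/3)}{\pi x}=O(|x|^{-3/2}),
\end{align*}
so $w$ is a window. Since $\cos2\pi\theta=\cos\pi\tau$, the sets $\{r<T\}$ and $\{\tau<w_T\}$ agree up to finitely many points. Also, $\one_{\{r<T\}}=w_T=1$ for $|t|<T/3$. By Lemma \ref{lem:chirp},
\begin{align}\label{eq:rT}
[\one_{\{r<T\}}-w_T]\le\sum_{j\ge\lfloor T/3\rfloor}e_j\le C_AT^{-A}\qquad(T\ge3,\ A>0).
\end{align}

Let $Z_m\ge0$ be a random variable with $\mathbb P(Z_m\le T)=(1-\varepsilon e^{-bT^\gamma})^{m+1}$ for $T\ge0$. It has a finite mean, and $g_m(t)=\mathbb P(Z_m>r(t))$ for $|t|\ge1$. Put $Y_m:=\max\{Z_m,3S_m\}$, and let $m$ be so large that $S_m\ge2$. By the choice of $S_m$, we have $\mathbb P(Y_m\ne Z_m)\le e^{-\varepsilon\sqrt m}$. Hence $\tilde g_m(t):=\mathbb P(Y_m>r(t))$ satisfies
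\begin{align*}
|g_m(t)-\tilde g_m(t)|\le e^{-\varepsilon\sqrt m}\,\one_{\{|t|\le3S_m\}}\qquad(|t|\ge1).
\end{align*}
On $[-1,1]$ we have $\tilde g_m=1$, and $1-g_m$ is exponentially small in $m$. Thus $\norm{g_m-\tilde g_m}_1=O(1/m)$. Averaging \eqref{eq:rT} over $T=Y_m$, we obtain, for every $A>0$,
\begin{align*}
[g_m-\bar w_m]=O\big((\log m)^{-A}\big),\qquad\text{where }\bar w_m(t):=\mathbb E\,w(t/Y_m).
\end{align*}

The function $\bar w_m$ equals one on $[-S_m,S_m]$. It is the transform of $\bar k_m:=\mathbb E\,k_{Y_m}$, and $\norm{\bar k_m}_1\le\norm{k}_1$. In particular, $V(g_m-\bar w_m)=V(g_m-1)$. Lemmas \ref{lem:low} and \ref{lem:transfer}, with $R=1$, now show that
\begin{align*}
\norm{\DD(\cdot,m)-\bar k_m*F_\chi}_\infty+\norm{\dd(\cdot,m)-\bar k_m*\chi}_\infty=O\big((\log m)^{-A}\big),
\end{align*}
uniformly in $\chi$. Finally, $\bar k_m*\varphi=\varphi$ for each $\varphi$ in the definition of $\mathcal E(f,S_m)$. Therefore $\norm{\bar k_m*f-f}_\infty\le(1+\norm{k}_1)\,\mathcal E(f,S_m)$, and both bounds follow.
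\end{proof}

Jackson's theorem \cite[Ch.~V]{Achieser} gives $\mathcal E(f,S)\le C_s\norm{f}_{C^s}S^{-s}$ for the H\"older space $C^s(\R)$, $s>0$. On a ball of densities in $C^s(\R)$, the uniform error is thus $O((\log m)^{-s/\gamma})$.

If also $|\Phi_\mu(t)|\le C\exp(-c|t|^\gamma)$, no symmetrization has a better order on a sufficiently large ball. To see this, take $k$ from \eqref{eq:parzen} and $f_\chi(x):=k(x)(1+S^{-s}\cos Sx)$, with $S\ge2$. These are probability densities, bounded in $C^s(\R)$, with $\Phi_\chi\ge0$. If $S$ is a large multiple of $(\log m)^{1/\gamma}$, then \eqref{eq:gm} gives $g_m\le\frac12$ for $|t|\ge S-1$. Consequently,
\begin{align*}
f_\chi(0)-\dd(0,m)=\frac1{2\pi}\int\Phi_\chi(1-g_m)\,dt\ge\frac12k(0)S^{-s}\ge c(\log m)^{-s/\gamma}.
\end{align*}

\section{Convergence in total variation}\label{sec:tv}

Theorem \ref{thm:main} gives convergence in $L^1$ only on bounded intervals. On the whole line, the relevant quantity is the asymptotic Lebesgue constant
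\begin{align*}
\Lambda(\sm):=\limsup_{m\to\infty}\big|(\delta_0-\sm)^{*m}\big|(\R)=\limsup_{m\to\infty}\norm{1-g_m}_B.
\end{align*}
We compare it with the decay exponents
\begin{align*}
\beta_-:=\limsup_{T\to\infty}\frac{-\log\max_{T\le t\le2T}|\Phi_\mu(t)|}{\log T},\qquad
\beta_+:=\limsup_{T\to\infty}\frac{-\log|\Phi_\mu(T)|}{\log T}.
\end{align*}
They satisfy $0\le\beta_-\le\beta_+\le\infty$. They coincide if $|\Phi_\mu|$ is eventually monotone, if $|\Phi_\mu(t)|=|t|^{-\beta+o(1)}$, or if $\Phi_\mu$ decays faster than every power.

\begin{theorem}[order of the Lebesgue constants]\label{thm:leb}
There are absolute constants $c,C>0$ with the following properties.
\begin{enumerate}[label=(\arabic*)]
\item Every symmetrization of every probability measure $\mu$ satisfies $\Lambda(\sm)\ge c\log(1+\beta_-)$.
\item If Assumption \ref{ass:mom} holds and $\beta_+<\infty$, some symmetrization satisfies $\Lambda(\sm)\le C\log((2+\beta_+)/\alpha)$.
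\end{enumerate}
\end{theorem}

For $\alpha=1$ and $\beta_-=\beta_+\ge1$, the two bounds have the same order. The lower bound rests on Lemma \ref{lem:mps}. If the Lebesgue constants are bounded, that lemma forces the integral of the multiplier to grow by a fixed factor whenever $m$ is doubled. This is incompatible with fast decay of $\Phi_\mu$.

\begin{proof}[Proof of Theorem \ref{thm:leb}]
Write $G_n:=g_{n-1}=1-(1-\Phi_\sm)^n$.

(1) We may assume that $\beta_->0$ and $\Lambda:=\Lambda(\sm)<\infty$. Then $\inf\Phi_\sm=0$, so $\Lambda\ge1$. Choose $n_0$ with $\norm{G_n}_B\le\Lambda+2$ for $n\ge n_0$, and put
\begin{align*}
\kappa:=\exp\big\{-36\big(1+\norm{V}_B(\Lambda+2)\big)\big\}.
\end{align*}
For $T\ge1$, let $I(n):=\int_{-T}^TG_n\,dt$. Then $s_0\le I(n)\le2T$, where $s_0:=\int_{-1}^1\Phi_\sm\,dt>0$. Apply Lemma \ref{lem:mps} to $g=V_TG_n$. On $[-T,T]$ we have $g(1-g)=G_{2n}-G_n$, and elsewhere we use \eqref{eq:gm}. This gives
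\begin{align}\label{eq:doubling}
\kappa I(n)\le I(2n)-I(n)+2Tn\max_{T\le t\le2T}|\Phi_\mu(t)|\qquad(n\ge n_0).
\end{align}

Suppose that $2<\beta<\beta_-$. There are arbitrarily large $T$ for which the maximum in \eqref{eq:doubling} is at most $T^{-\beta}$. For large such $T$ and $n_0\le n\le T^{\beta-2}$, the last term is at most $2/T\le\kappa s_0/2$. Hence $I(2n)\ge(1+\kappa/2)I(n)$, and by iteration
\begin{align*}
2T\ge s_0\,(1+\kappa/2)^{\log_2(T^{\beta-2}/n_0)}.
\end{align*}
Letting $T\to\infty$, we find $(\beta-2)\log_2(1+\kappa/2)\le1$. Since $\log_2(1+y)\ge y$ on $[0,1]$, we conclude that in all cases $\beta_-\le2+2/\kappa$. As $\Lambda\ge1$, this implies $\log(1+\beta_-)\le C\Lambda$.

(2) The hypotheses give $|\Phi_\mu(t)|\ge c_\mu(1+|t|)^{-\beta_+-1}$ on $\R$. So \eqref{eq:div} holds for $\psi(t):=\min\{1,|t|^{-N}\}$, where $N:=4+4(\beta_++1)/\alpha$. For the symmetrization from Lemma \ref{lem:div},
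\begin{align*}
G_n(t)=H_n\big((n\varepsilon)^{-1/N}t\big)\quad(|t|\ge1),\qquad H_n(t):=1-\Big(1-\frac{|t|^{-N}}n\Big)_+^n,
\end{align*}
with $H_n(0):=1$. Let $n\ge3$. The function $H_n$ is even, twice continuously differentiable and non-increasing on $[0,\infty)$, and $H_n\le\psi$. Thus $\norm{H_n}_1\le4$ and $\norm{H_n'}_1=2$. For $t>0$ and $y:=t^{-N}$,
\begin{align*}
|H_n'(t)|=Ny^{1+1/N}(1-y/n)_+^{n-1}\le N\max\{1,y^2\}e^{-y/2}\le3N.
\end{align*}
The expression after the equality sign is log-concave in $y$ on its support. Hence $|H_n'|$ is unimodal on $(0,\infty)$, and $\norm{H_n''}_1\le12N$. It follows that
\begin{align*}
2\pi|\check H_n(x)|\le\min\{4,\ 2|x|^{-1},\ 12Nx^{-2}\},
\end{align*}
so $\norm{H_n}_B\le C\log N$. Now split $1-G_n=V(1-G_n)+(1-V)(1-G_n)$. The first term tends to zero in $B$, by Lemma \ref{lem:low}. In the second, $G_n$ may be replaced by the dilate of $H_n$. Therefore $\Lambda(\sm)\le(1+\norm{V}_B)(1+C\log N)$. Since $N\le4(2+\beta_+)/\alpha$, the assertion follows.
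\end{proof}

\begin{corollary}[recovery of all densities in $L^1$]\label{cor:tv}
If $\beta_-=\infty$, then for every symmetrization there is a probability density $f_\chi$ with $\sup_m\norm{\dd(\cdot,m)}_1=\infty$. If $\mu$ has a moment of some positive order and $\beta_-=\beta_+$, the following statements are equivalent.
\begin{enumerate}[label=(\roman*)]
\item For some symmetrization, $\norm{\dd(\cdot,m)-f_\chi}_1\to0$ for every probability density $f_\chi$.
\item There are $c,\beta>0$ such that $|\Phi_\mu(t)|\ge c(1+|t|)^{-\beta}$ for all $t\in\R$.
\end{enumerate}
The implication from (ii) to (i) does not require $\beta_-=\beta_+$.
\end{corollary}

In particular, (i) fails for Gaussian and Cauchy errors, and for every error with a Schwartz density.

\begin{proof}
The operator $f\mapsto f*(\delta_0-\sm)^{*(m+1)}$ on $L^1(\R)$ has norm $\norm{1-g_m}_B$, and probability densities span $L^1(\R)$. The first assertion thus follows from Theorem \ref{thm:leb}(1) and the uniform boundedness principle.

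Assume (i). By the first assertion, $\beta_+=\beta_-<\infty$. Moreover, $\Nm=\emptyset$, since a zero $t_0$ would give $\norm{\dd(\cdot,m)-f_\chi}_1\ge|\Phi_\chi(t_0)|>0$ for Gaussian $\chi$. These two facts imply (ii).

Assume (ii), and take the symmetrization from Theorem \ref{thm:leb}(2). The above operators are uniformly bounded. By Lemma \ref{lem:low}, which now holds for every $R$, they tend to zero on each integrable function with compactly supported Fourier transform. Such functions are dense in $L^1(\R)$, which proves (i).
\end{proof}

\section{Conclusion}\label{sec:concl}

The symmetrizing factor determines which summation method the Neumann sums carry out. Without a choice of this factor, Kaiser's integrability conditions are necessary for uniform convergence. With an oscillating factor, which depends only on the error, the sums recover every admissible density almost everywhere, and they converge uniformly whenever the target is uniformly continuous. Recovery of all densities in total variation, in contrast, is impossible for every factor if $\Phi_\mu$ decays faster than every power.

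Several questions remain open. We have no rate for the general construction of Theorem \ref{thm:equi}. The criterion of Corollary \ref{cor:tv} does not cover all errors with $\beta_-<\beta_+$ or without moments of positive order. Finally, our statements concern the exact measure $\chi*\mu$, and we have not examined the effect of replacing it by an empirical measure.

\appendix

\section{An inequality of Littlewood type}

The following lemma says that a Fourier transform which is close to an indicator function has a large norm. The test function in its proof is that of McGehee, Pigno and Smith \cite{MPS}. We transfer it to the real line and use $g(t)\,dt$ in place of the counting measure on a set of frequencies.

\begin{lemma}\label{lem:mps}
Let $K\in L^1(\R)$, and suppose that $g:=\FT K$ is integrable, with $0\le g\le1$. Then
\begin{align*}
\int g(1-g)\,dt\ge\exp\{-36(1+\norm{K}_1)\}\int g\,dt.
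\end{align*}
\end{lemma}

\begin{proof}
Assume that $S:=\int g>0$, and put $W:=\int g(1-g)$. Since $g$ is continuous and vanishes at infinity, $0<W\le S$. Let $J:=\lfloor\log_{81}(S/W)\rfloor$. It suffices to prove $J\le8\norm{K}_1$, because $8\log81<36$. We may assume that $J\ge1$. Note that $K\in L^2(\R)$ and $\int K\,\FT v\,dx=\int gv\,dt$ for all $v\in L^2(\R)$.

The numbers $s_j:=2W\cdot81^{j-1}$, $1\le j\le J$, have a sum less than $S$. So there are $-\infty=a_0<a_1<\dots<a_J<\infty$ such that $g$ has the integral $s_j$ over $I_j:=(a_{j-1},a_j]$. Put $v_j:=s_j^{-1}g\one_{I_j}$ and $f_j:=\FT v_j$. Then
\begin{align}\label{eq:vj}
\norm{v_j}_1=1,\qquad\norm{v_j}_2\le s_j^{-1/2},\qquad|f_j|\le1,\qquad\int gv_j\,dt\ge1-\frac W{s_j}\ge\frac12.
\end{align}

By the Paley--Wiener theorem, $\FT L^2(-\infty,0]$ is the Hardy space $H^2$ of the lower half-plane. Write $|f_j|=\FT y_j$ with $y_j\in L^2(\R)$, and put $h_j:=2\FT(y_j\one_{(-\infty,0]})\in H^2$. Then $\Re h_j=|f_j|$ almost everywhere on $\R$, and $\norm{h_j}_2=\sqrt2\,\norm{f_j}_2$. By the Poisson representation, $H_j:=\sum_{j<\ell\le J}h_\ell$ has a non-negative real part in the half-plane. Since $|e^{-z}-1|\le|z|$ for $\Re z\ge0$, the function $e^{-H_j}-1$ belongs to $H^2$. It therefore equals $\FT z_j$, where $z_j$ is supported in $(-\infty,0]$ and
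\begin{align*}
\norm{z_j}_2\le\sqrt2\sum_{\ell>j}s_\ell^{-1/2}\le\frac{\sqrt2}8\,s_j^{-1/2}.
\end{align*}
The convolution $v_j*z_j$ is supported in $(-\infty,a_j]$, and $\int_{-\infty}^{a_j}g^2\le s_1+\dots+s_j\le2s_j$. The inequalities of Cauchy--Schwarz and Young give
\begin{align}\label{eq:spill}
\Big|\int g\,(v_j*z_j)\,dt\Big|\le\sqrt{2s_j}\,\norm{z_j}_2\le\frac14.
\end{align}

Now consider
\begin{align*}
\Psi:=\sum_{j=1}^Jf_je^{-H_j}=\sum_{j=1}^J\FT(v_j+v_j*z_j).
\end{align*}
By \eqref{eq:vj} and \eqref{eq:spill}, we have $\Re\int K\Psi\,dx\ge J/4$. On the other hand, $y\le2(1-e^{-y})$ for $0\le y\le1$, so almost everywhere
\begin{align*}
|\Psi|\le2\sum_{j=1}^J\big(1-e^{-|f_j|}\big)\exp\Big\{-\sum_{\ell>j}|f_\ell|\Big\}\le2,
\end{align*}
because the sum telescopes. Hence $J/4\le2\norm{K}_1$, as required.
\end{proof}

\end{document}
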